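# Joint-KL Bounds for Autoregressive Learning from Unseen Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Yuan, and Zhan showed that learning an $H$-step law with $M$ candidates per step can cost $\Omega(HG^2\log M/n)$ in joint KL, even when the estimator may output any trajectory law. Here $n$ is the sample size and $G$ bounds the log-likelihood ratios. Their proof uses a balanced code, a mutual-information bound, Fano's inequality, and nearest-codeword decoding.

We prove the full theorem without any of these tools. Independent signs are hidden in cells of probability $1/(2n)$. The sample misses each cell with probability at least one half, and the sign in a missed cell remains a fair coin. The same construction gives their lower bound for fully shared classes. We also derive their oracle inequality from one Chernoff bound, removing its $\log H$ term. All proofs are self-contained and all constants are explicit.

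**Keywords:** autoregressive learning; trajectory KL; minimax lower bounds; improper estimation; oracle inequalities

## 1 Introduction

An autoregressive model is fitted one conditional law at a time, but it is judged by the trajectory law that these conditionals generate. The statistical question is how the error in that law grows with the horizon. Xu et al. (2026b) build their theory of decision making from observable histories on an answer to this question. Their main lower bound, Theorem 2 of that paper, gives a realizable product class on which every estimator has worst-case risk

$$\mathbb E\,\mathrm{KL}(P^\star\|\widehat P)\gtrsim \frac{HG^2\log M}{n}.$$

This note gives a short proof of that theorem, for the same range of parameters and the same unrestricted estimators.

**Why unseen signs?** The original construction spreads a weak signal over every observation. Its proof must therefore bound the information in the sample and then convert a testing error into a KL error. We instead put a signal of size $G$ in about $\log M$ rare cells per step. A cell that never occurs carries no information, so no information bound is needed. The rate can be read off directly:

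$$\underbrace{H\log M}_{\text{hidden signs}}\ \times\ \underbrace{1/n}_{\text{mass of a cell}}\ \times\ \underbrace{G^2}_{\text{cost of an unknown sign}}.$$

Rare points with random labels are a classical device in PAC learning (Ehrenfeucht et al., 1989; Devroye and Lugosi, 1995). Our contribution is to show that this device replaces the whole coding and testing argument here.

**The companion bounds.** Two further results of Xu et al. (2026b) complete their finite-class theory of horizon dependence: a lower bound for proper selection from a shared class, and an oracle inequality for empirical risk minimization (ERM). The first follows from our construction in a few lines. For the second, we bound the probability that ERM selects each candidate and then average over steps.

**Organization and contributions.** Section 2 states the results. Theorems 1, 2, and 3 below imply, respectively, Theorems 2, 3, and 4 of Xu et al. (2026b). Proposition 1 adds the sharp dependence on $G\le1$ for product classes. Section 3 compares the arguments. Appendix A discusses earlier work, and Appendix B contains the proofs. The proof of the main theorem, including its construction, is all in Appendix B.1.

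## 2 Joint KL: Lower and Upper Bounds

### 2.1 Trajectory laws and model classes

Logarithms are natural, and densities refer to fixed dominating measures. The data $\mathcal D$ consist of $n$ independent trajectories $U^1_{1:H},\dots,U^n_{1:H}$ from a law $P^\star$ with conditional densities $q_h^\star$. A model $q=(q_1,\dots,q_H)$ defines the law $P_q(u)=\prod_h q_h(u_h\mid u_{<h})$. Taking the logarithm of the likelihood ratio gives

$$\mathrm{KL}(P^\star\|P_q)=\sum_{h=1}^H K_h(q_h),\qquad K_h(q_h):=\mathbb E_{P^\star}\log\frac{q_h^\star(U_h\mid U_{<h})}{q_h(U_h\mid U_{<h})}.\tag{1}$$

A base class $\mathcal Q_0$ of $M$ kernels generates the *decomposable* class $\mathcal Q_0^H$ and the *fully shared* class $\mathcal Q_{\rm sh}=\{(q,\dots,q):q\in\mathcal Q_0\}$. An estimator is *proper* if its output must lie in the class.

**Assumption 1** (Bounded log ratios)**.** *For all $h\in[H]$ and $q\in\mathcal Q_0$,*

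$$\left|\log\frac{q^\star_h(U_h\mid U_{<h})}{q(U_h\mid U_{<h})}\right|\le G\qquad P^\star\text{-almost surely}.$$

In our lower bounds, any two members of $\mathcal Q_0$ have absolute log ratio at most $G$ everywhere. The assumption therefore holds whichever model is true.

### 2.2 Linear lower bounds

The first statement is the main theorem.

**Theorem 1** (Decomposable classes, arbitrary estimators)**.** *Let $M\ge4$, $n\ge\log M$, and $H\ge1$ be integers, and let $G\in(0,1]$. There is a class $\mathcal Q_0$ of exactly $M$ densities on a finite set, satisfying Assumption 1, such that*

$$\inf_{\widehat P}\ \max_{q^\star\in\mathcal Q_0^H}\ \mathbb E_{P_{q^\star}^{\otimes n}}\,\mathrm{KL}\big(P_{q^\star}\|\widehat P(\mathcal D)\big)\ \ge\ \frac{HG^2\log M}{72\,n}.\tag{2}$$

*The estimator $\widehat P$ may be randomized and may output any law on the trajectory space.*

This is Theorem 2 of Xu et al. (2026b) with $c_0=1$ and $c=1/72$. As in that paper, the hard class depends on $(M,n,G)$.

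**Theorem 2** (Fully shared classes, proper estimators)**.** *For the same $M,n,H,G$, there is a fully shared class of exactly $M$ kernels satisfying Assumption 1, with an observed initial context whose law is common to all models, such that*

$$\inf_{\hat q}\ \max_{q^\star\in\mathcal Q_{\rm sh}}\ \mathbb E_{P_{q^\star}^{\otimes n}}\,\mathrm{KL}(P_{q^\star}\|P_{\hat q})\ \ge\ \frac{HG^2\log M}{36\,n}.$$

*Here $P_q$ is the joint law of the context and the $H$ outputs, and $\hat q$ ranges over possibly randomized estimators with values in $\mathcal Q_{\rm sh}$.*

### 2.3 The oracle inequality

Let $\hat q$ minimize $-\sum_{i=1}^n\log P_q(U^i_{1:H})$ over a class $\mathcal Q$, with any measurable rule for ties. The truth need not lie in $\mathcal Q$, and $G>0$ is now arbitrary.

**Theorem 3** (ERM in joint KL)**.** *Suppose that $|\mathcal Q_0|=M$ and Assumption 1 holds. Put $\Gamma=H(G+1)$ if $\mathcal Q=\mathcal Q_0^H$, and $\Gamma=HG+1$ if $\mathcal Q=\mathcal Q_{\rm sh}$. For $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

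$$\mathrm{KL}(P^\star\|P_{\hat q})\le(1+\varepsilon)\min_{q\in\mathcal Q}\mathrm{KL}(P^\star\|P_q)+\frac{27\,\Gamma\log(M/\delta)}{\varepsilon n}.$$

*The same bound holds in expectation with $\log M$ in place of $\log(M/\delta)$.*

This implies both parts of Theorem 4 of Xu et al. (2026b), whose decomposable bound contains $\log(2HM/\delta)$.

### 2.4 The sharp rate

One additional calculation gives the exact order of the worst-case risk for product classes. The three theorems do not depend on it.

**Proposition 1** (Dependence on $G$)**.** *Let $M\ge4$, $n\ge1$, $H\ge1$, and $G\in(0,1]$. Let $\mathcal R$ be the supremum of the left side of (2) over all classes of $M$ history-independent densities with a common support and pairwise absolute log ratios at most $G$. Then*

$$\frac{H}{72}\min\Big\{G^2,\frac{\log M}{n}\Big\}\ \le\ \mathcal R\ \le\ 54\,H\min\Big\{G^2,\frac{\log M}{n}\Big\}.$$

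## 3 Why Are the Proofs Simpler?

Table 1 lists the steps in the original proof of the main theorem and what becomes of each.

**Table 1:** Two proofs of the decomposable lower bound.

| Step | Xu et al. (2026b, Appendix C.4) | Appendix B.1 |
|---|---|---|
| Build the class | Balanced Varshamov–Gilbert code | All sign patterns on the rare cells |
| Bound the information in the sample | Pairwise KL estimates and mutual information | Not needed |
| Show that uncertainty remains | Fano's inequality | A rare cell is missed with probability at least $1/2$ |
| Pass from testing to estimation | Nearest-codeword decoding | Not needed |
| Compare KL with squared error | Strong convexity on the simplex | Its one-variable version |
| Handle arbitrary outputs | Posterior-predictive identity | The same identity |

The original shared-class lower bound uses a second code and a second application of Fano's inequality. Here it reuses the first construction.

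For the upper bound the saving is smaller. We keep the original variance estimate, but obtain it from Jensen's inequality without a case analysis. A direct Chernoff bound then replaces Bernstein's inequality, Young's inequality, and the uniform deviation event.

## 4 Conclusion

Missing observations already explain the linear horizon cost. In a decomposable class, order $H\log M$ signs go unseen, and each costs order $G^2/n$. In a shared class, order $\log M$ signs go unseen, and a proper estimator pays for each of them at all $H$ steps. Both conclusions are worst-case statements, and particular classes may be easier to learn.

## A Related Work and Additional Comparisons

**Joint-KL theory.** The setting and the three theorems, apart from the constants and the refinements in Theorem 3, are due to Xu et al. (2026b). Their earlier paper (Xu et al., 2026a) contains the oracle inequality and a Fano-type argument for proper selectors. We keep one idea from their proof of the main theorem: a product prior gives a product posterior predictive law, which is optimal among all outputs. The optimality of the posterior predictive law under KL is classical (Aitchison, 1975). Their shared-class construction also uses a rare context, although it still analyzes that context by packing and Fano's inequality.

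**Lower bounds from unseen points.** The design with one heavy point and many light, randomly labeled points comes from classification (Ehrenfeucht et al., 1989; Devroye and Lugosi, 1995). Unobserved symbols also play a central role in KL estimation of sparse distributions (Mourtada, 2025; Yoon and Chakraborty, 2026), and the latter paper combines them with the posterior-predictive identity. Arnon et al. (2026, Proposition 4.4) prove a related sample lower bound at constant KL accuracy by averaging over a random target. We claim no novelty for these techniques.

**Aggregation and hypercubes.** For one step, Lecué (2006) proves the $\log M/n$ lower bound for KL aggregation using a packing and a many-hypothesis testing lemma. The usual alternative to packing is the hypercube method of Assouad (1983). In its standard form, that method needs a reduction to coordinatewise tests and a divergence bound between neighboring sample laws. Our class is a hypercube, but the proof of Theorem 1 needs neither step. The extra calculation in Proposition 1 is a posterior-mean version of Assouad's argument.

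**Fast rates for ERM.** Bounding the probability of selecting each hypothesis by the Chernoff method is standard, as is deriving a variance bound from an exponential moment (Mehta and Williamson, 2014; van Erven et al., 2015). Appendix B.3 applies these ideas at each step. Convexity of the exponential then combines the steps without a union bound over $h$.

## B Proofs of the Results

The lower bounds use nonnegativity of KL, its chain rule, and the binary case of Pinsker's inequality. The last of these says that laws on $\{-1,1\}$ with means $a,b\in(-1,1)$ have divergence at least $(a-b)^2/2$. Indeed, as a function of $a$, the divergence and its derivative vanish at $a=b$, and its second derivative is $1/(1-a^2)\ge1$.

### B.1 Proof of Theorem 1

*Proof.* **The class.** Put $d=\lfloor\log_2M\rfloor$, $\rho=1/(2n)$, and $\alpha=G/3$. Since $d\ge2$, we have $M\le2^{d+1}-1\le e^d$, and hence $\log M\le d<2\log M\le2n$.

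Give each cell $x\in\{1,\dots,d\}$ the mass $w(x)=\rho$, and give cell $0$ the remaining mass $w(0)=1-d\rho>0$. For $v=(v_0,\dots,v_d)\in[-1,1]^{d+1}$, define the density

$$q_v(x,y)=w(x)\,\frac{1+\alpha v_xy}{2},\qquad x\in\{0,\dots,d\},\quad y\in\{-1,1\}.$$

Let $V$ consist of all $2^d$ sign vectors with $v_0=1$ and any $M-2^d$ sign vectors with $v_0=-1$. Then $\mathcal Q_0=\{q_v:v\in V\}$ has exactly $M$ members. Their absolute log ratios are at most

$$\log\frac{1+\alpha}{1-\alpha}\le\frac{2\alpha}{1-\alpha}\le3\alpha\le G.$$

The binary Pinsker inequality, applied in each cell, gives for all $v,v'\in[-1,1]^{d+1}$

$$\mathrm{KL}(q_v\|q_{v'})\ge\frac{\alpha^2\rho}{2}\sum_{x=1}^d(v_x-v'_x)^2.\tag{3}$$

**The unseen signs.** Draw independent fair signs $\theta_{hx}$ for $h\in[H]$ and $x\in[d]$, and set $\theta_{h0}=1$. Let the truth be $P_\theta=\bigotimes_hq_{\theta_h}$, and write the observations as $U_h^i=(X_h^i,Y_h^i)$. Include the estimator's independent random seed in $\mathcal D$, and put $m=\mathbb E[\theta\mid\mathcal D]$.

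The likelihood is proportional to $\prod_{i,h}(1+\alpha\,\theta_{h,X_h^i}Y_h^i)$, and each factor involves only one sign. So the signs remain independent given $\mathcal D$. Moreover, if cell $x\in[d]$ never occurs at step $h$, then $\theta_{hx}$ remains fair and $m_{hx}=0$. This happens with probability at least $1-n\rho=1/2$. Therefore

$$\mathbb E(\theta_{hx}-m_{hx})^2\ge\tfrac12\qquad(h\in[H],\ x\in[d]).\tag{4}$$

**The risk.** Since $q_v$ is affine in $v$, posterior independence gives $\mathbb E[P_\theta\mid\mathcal D]=\bigotimes_hq_{m_h}=:P_m$. Split $\log(P_\theta/\widehat P)$ as $\log(P_\theta/P_m)+\log(P_m/\widehat P)$. The second function is determined by $\mathcal D$, so

$$\mathbb E\,\mathrm{KL}(P_\theta\|\widehat P)=\mathbb E\,\mathrm{KL}(P_\theta\|P_m)+\mathbb E\,\mathrm{KL}(P_m\|\widehat P),$$

where both sides may be $+\infty$. Dropping the last term and applying (3) and (4),

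$$\mathbb E\,\mathrm{KL}(P_\theta\|\widehat P)\ \ge\ \sum_{h=1}^H\mathbb E\,\mathrm{KL}(q_{\theta_h}\|q_{m_h})\ \ge\ \frac{\alpha^2\rho Hd}{4}.\tag{5}$$

The right side equals $HG^2d/(72n)$, and $d\ge\log M$. The maximum risk is at least this average risk, which proves (2). $\square$

### B.2 Proof of Theorem 2

*Proof.* Keep $d,\rho,\alpha,w,V$ from Appendix B.1. Draw one context $X\sim w$ per trajectory, and use at every step the kernel

$$q_v(y\mid X,Y_{<h})=\frac{1+\alpha v_Xy}{2},\qquad v\in V.$$

These $M$ kernels are distinct and have absolute log ratios at most $G$. The $H$ outputs are independent given $X$, so the trajectory laws satisfy

$$\mathrm{KL}(P_v\|P_{v'})\ge\frac{H\alpha^2\rho}{2}\sum_{x=1}^d(v_x-v_x')^2.$$

Draw $\theta$ uniformly from the sign vectors with $\theta_0=1$, and let $\hat v\in V$ be the estimator's output. With probability at least $1/2$, a given $x\in[d]$ is absent from all $n$ contexts. On that event $\theta_x$ is fair given the data and the seed, so $(\theta_x-\hat v_x)^2$ has conditional mean $2$. Hence

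$$\mathbb E\,\mathrm{KL}(P_\theta\|P_{\hat v})\ge\frac{H\alpha^2\rho d}{2}\ge\frac{HG^2\log M}{36\,n}.\qquad\square$$

### B.3 Proof of Theorem 3

*Proof.* The function $(e^u-1-u)/u^2=\int_0^1(1-s)e^{su}\,ds$ increases from $1/e$ to $e-2$ on $[-1,1]$. Thus

$$1+u+u^2/3\ \le\ e^u\ \le\ 1+u+u^2\qquad(|u|\le1).\tag{6}$$

**One step.** Let $\mathcal Q=\mathcal Q_0^H$ and fix $h$. For $q\in\mathcal Q_0$, set

$$Z_q=\frac1{G+1}\log\frac{q_h^\star(U_h\mid U_{<h})}{q(U_h\mid U_{<h})},\qquad k_q=\mathbb EZ_q=\frac{K_h(q)}{G+1}.$$

Then $|Z_q|\le1$. Since $q$ integrates to one at each history, Jensen's inequality gives $\mathbb Ee^{-Z_q}\le(\mathbb E[q/q_h^\star])^{1/(G+1)}\le1$. The left inequality in (6) now yields $\mathbb EZ_q^2\le3k_q$.

Let $q^\circ$ minimize $k_q$, with minimum $k^\circ$, and put $\Delta=Z_{q^\circ}-Z_q$. Then $|\Delta|\le2$ and $\mathbb E\Delta^2\le6(k_q+k^\circ)$. Choose

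$$t=\frac{\varepsilon}{6(2+\varepsilon)}\le\frac1{18},\qquad \lambda=t(1-6t)=\frac{\varepsilon}{3(2+\varepsilon)^2}\ge\frac{\varepsilon}{27},$$

so that $t(1+6t)=(1+\varepsilon)\lambda$.

The empirical loss separates over steps. Hence $\hat q_h=q$ forces the $n$ independent copies of $\Delta$ to have a nonnegative sum. By Markov's inequality and the right inequality in (6),

$$\begin{aligned}\Pr(\hat q_h=q)\le(\mathbb Ee^{t\Delta})^n&\le\exp\big\{nt(k^\circ-k_q)+6nt^2(k_q+k^\circ)\big\}\\&=\exp\big\{-n\lambda\,[k_q-(1+\varepsilon)k^\circ]\big\}.\end{aligned}$$

Set $W_h=n\lambda[k_{\hat q_h}-(1+\varepsilon)k^\circ]$. Each of the $M$ possible values of $\hat q_h$ contributes at most $1$ to $\mathbb Ee^{W_h}$, so $\mathbb Ee^{W_h}\le M$.

**All steps.** By (1), the average $\overline W=H^{-1}\sum_hW_h$ is

$$\overline W=\frac{n\lambda}{H(G+1)}\Big[\mathrm{KL}(P^\star\|P_{\hat q})-(1+\varepsilon)\min_{q\in\mathcal Q}\mathrm{KL}(P^\star\|P_q)\Big].$$

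Convexity gives $\mathbb Ee^{\overline W}\le H^{-1}\sum_h\mathbb Ee^{W_h}\le M$, whatever the dependence between steps. By Markov's inequality, $\overline W\le\log(M/\delta)$ with probability at least $1-\delta$. By Jensen's inequality, $\mathbb E\overline W\le\log M$. Since $\lambda\ge\varepsilon/27$, both decomposable bounds follow.

**The shared class.** Treat the whole trajectory as a single symbol. There are at most $M$ candidate laws, and their absolute log ratios against $P^\star$ are at most $HG$ almost surely. Apply the result just proved with horizon $1$ and with $HG$ in place of $G$. $\square$

### B.4 Proof of Proposition 1

*Proof.* **Lower bound.** Repeat Appendix B.1 with $\rho=1/(2d)$ and $\alpha=\frac13\min\{G,\sqrt{d/n}\}$. Now $w(0)=1/2$ for every $n$, and only (4) needs a new argument.

Fix $h\in[H]$ and $x\in[d]$, and let $S=\sum_iY_h^i\mathbf 1\{X_h^i=x\}$. The posterior odds of $\theta_{hx}=1$ are $e^{2\beta S}$, where $\beta=\frac12\log\frac{1+\alpha}{1-\alpha}\le\frac32\alpha$. Hence $m_{hx}=\tanh(\beta S)$.

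Given $\theta$, the summands of $S$ are independent, with mean $\rho\alpha\theta_{hx}$ and second moment $\rho$. Writing $s=n\rho\alpha^2\le1/18$, we obtain

$$\mathbb Em_{hx}^2\le\beta^2\,\mathbb ES^2\le\beta^2\big(n\rho+n^2\rho^2\alpha^2\big)\le\tfrac94(s+s^2)<\tfrac12.$$

Since $\mathbb E(\theta_{hx}-m_{hx})^2=1-\mathbb Em_{hx}^2$, inequality (4) holds. The right side of (5) is now $\frac H{72}\min\{G^2,d/n\}$, and $d\ge\log M$.

**Upper bound.** The truth lies in the class. Theorem 3 with $\varepsilon=1$ and $G\le1$ therefore bounds the expected risk of ERM by $54H\log M/n$.

For any $q\in\mathcal Q_0$, put $L=\log(q_h^\star/q)$. The common support and (6) give $1=\mathbb Ee^{-L}\le1-K_h(q)+G^2$. By (1), the risk of ERM is thus also at most $HG^2$. $\square$
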